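# Worst Case of LRU Caches Miss Rate: A Sharp Factor 2 for Power-law Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Independent Reference Model, we prove that the exact stationary Miss Rate (MR) of an LRU cache is less than twice the Static MR for every power-law popularity, every alphabet size and every cache smaller than the alphabet. The constant 2 is best possible for each pair of sizes, and the bound extends to all non-increasing log-convex popularities. We also determine the shape of the approximated LRU/Static ratio, whose maximum Berthet (2017) studied numerically. As a function of relative cache size, it has a unique interior maximum when the exponent is below a critical value $a^*\approx2.822$, and it is decreasing otherwise. The maximum increases strictly with the exponent, from 1 to $e^\gamma$. For a fixed exponent, it is the limiting worst case of the exact ratio as the cache size grows.

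## 1. Introduction

The Static policy keeps the $D$ most popular addresses in a cache of size $D$. With independent accesses, no policy that does not know the future has a lower Miss Rate. LRU needs no knowledge of the popularities, and we ask how much it loses by comparison.

Throughout, accesses are independent and identically distributed (the Independent Reference Model, IRM), caches are fully associative, and LRU is in steady state. Our main interest is in power laws $p_i\propto i^{-a}$ on an alphabet of $N$ addresses.

The sharp constants known for these laws are **asymptotic**. For $a>1$ and $N=\infty$, Jelenković (1999) proved that the LRU/Static ratio tends, as $D\to\infty$, to

$$J(a)=\Big(1-\frac1a\Big)\,\Gamma\Big(1-\frac1a\Big)^a,$$

which increases to $e^\gamma\approx1.781$ as $a\to\infty$. Berthet (2017) used the approximation of Fagin (1977) to express the ratio in closed form as a function of $\delta=D/N$. He located its maximum numerically, finding 1.43227 at $\delta=0.453$ for $a=1$.

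We bound the **exact** ratio, with no approximation and no limit. The bound is 2, and no smaller constant, in particular not $e^\gamma$, is valid for all power laws.

The report is arranged as follows.

Section 2 recalls the exact representation of LRU MR and discusses earlier work.

Section 3 proves the factor 2 (Theorem 1). The key fact is that, within the log-convex class, appending an address of weight $b$ adds less than $2b$ to the unnormalized LRU MR.

Section 4 applies the same idea to Berthet's closed form. It proves that the maximum is unique and finds the exponent at which it reaches the boundary $\delta=0$ (Theorem 2). It then relates this maximum to exact caches (Theorem 3).

Section 5 lists open questions. The longer proofs of Section 4 are in the Appendices.

## 2. Caches: Exact Miss Rate under IRM

### a. Terminology

A *popularity* is a probability sequence $p_1\ge p_2\ge\dots>0$ on $N$ addresses, where $2\le N\le\infty$. The cache size is an integer $1\le D<N$. We write

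$$MR_{static}(D)=\sum_{i>D}p_i,\qquad \rho(D)=\frac{MR_{LRU}(D)}{MR_{static}(D)}\ge1 .$$

For the power law with exponent $a\ge0$ (with $a>1$ if $N=\infty$), the ratio is written $\rho_{a,N}(D)$.

A popularity is *log-convex* if $p_i^2\le p_{i-1}p_{i+1}$ for $1<i<N$. Besides power laws, examples include:

- Zipf–Mandelbrot laws $(i+q)^{-a}$, with $q>-1$;
- power laws with exponential cutoff $i^{-a}e^{-\lambda i}$, with $\lambda>0$;
- stretched exponentials $e^{-\lambda i^\beta}$, with $\lambda>0$ and $0<\beta\le1$.

### b. Exponential clocks

Let $x=(x_1,\dots,x_n)$ be positive weights, not necessarily normalized. Take independent exponential variables ("clocks") $X_i$ with densities $f_i(t)=x_ie^{-x_it}$. Let $T_1<\dots<T_n$ be their ordered values, and set $T_0=0$. Define

$$R_k=\sum_i x_i\mathbf 1\{X_i>T_k\},\qquad M_k(x)=\mathbb E R_k .$$

If accesses occur at Poisson times, the times since the last access to each address are such clocks. The LRU cache holds the $D$ addresses with the smallest clocks. This gives the standard representation (Fill & Holst, 1996)

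$$MR_{LRU}(D)=M_D(p).$$

The function $M_k$ is homogeneous of degree 1, so normalization does not affect $\rho$.

For a set $I$ of indices, let $P^m_I(t)$ be the probability that exactly $m$ clocks with index outside $I$ are at most $t$. It is zero for $m<0$. The density of $T_k$ is $\sum_i f_iP_i^{k-1}$.

For a function $\varphi\ge0$, put $W_k(x;\varphi)=\mathbb E[R_k\varphi(T_k)]$. Summing over the index $i$ of the $k$-th clock and the index $j$ of a later clock gives

$$W_k(x;\varphi)=\sum_{i\ne j}\int_0^\infty\varphi\, f_if_j\,P^{k-1}_{ij}\,dt, \tag{1}$$

where the sum is over ordered pairs. This holds for $1\le k\le n$, and also for $k=0$ when $\varphi(0)=0$.

### c. Relation to other works

**(i) Arbitrary popularities.** Distribution-free comparisons go back to Franaszek & Wagner (1974). Recently, Kumar et al. (2026) bounded LRU MR by $O(\mathcal H^2)$ times Static MR, where $\mathcal H$ is their subset entropy. For a fixed power law, $\mathcal H$ is of order $\log D$.

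**(ii) Move-to-front lists.** LRU MR is the tail of the move-to-front search cost. The *mean* search cost is at most $\pi/2$ times the optimum (Chung et al., 1988). Sleator & Tarjan (1985) obtained a factor 2 for list costs on arbitrary sequences. Neither result covers the step cost that defines a cache miss.

**(iii) Methods.** Long (2026) differentiates the exact hit rate along rays from the uniform law and symmetrizes over pairs, using kernels like those in (1). Lemma 2 below also symmetrizes over pairs, for a different functional and direction. That lemma was suggested by the result of Lewis & Thompson (1981) that convolution with a log-concave density preserves the dispersive order. Our proofs use neither result.

## 3. Worst Case of the Exact LRU/Static MR Ratio

**Theorem 1.** *For every non-increasing log-convex popularity on $2\le N\le\infty$ addresses, and every $1\le D<N$,*

$$\boxed{MR_{LRU}(D)<2\,MR_{static}(D).}$$

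*Moreover, $\rho_{a,N}(D)\to2$ as $a\to\infty$, for each fixed $N$ and $D$.*

### a. Adding one address

**Lemma 1.** *Let $x_1\ge\dots\ge x_n=b>0$, and put $x^-=(x_1,\dots,x_{n-1})$ and $\chi(t)=e^{bt}-1$. For $1\le k<n$,*

$$M_k(x)+W_k(x;\chi)=M_k(x^-)+W_{k-1}(x^-;\chi)+2b. \tag{2}$$

*Proof.* The left side is (1) with $\varphi(t)=e^{bt}$. All integrals converge because $x_i+x_j\ge2b$.

Since $e^{bt}f_n=b$, the pairs containing $n$ contribute

$$2b\int_0^\infty\sum_{i<n}f_iP^{k-1}_{in}\,dt=2b.$$

Indeed, the integrand is the density of the $k$-th smallest of $X_1,\dots,X_{n-1}$.

For the other pairs, conditioning on whether $X_n\le t$ gives

$$e^{bt}P^{k-1}_{ij}=P^{k-1}_{ijn}+\chi\, P^{k-2}_{ijn}.$$

By (1) applied to $x^-$, these two terms contribute $M_k(x^-)$ and $W_{k-1}(x^-;\chi)$. ∎

### b. Spreading the popularities

The next lemma will let us compare the two $W$ terms in (2).

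**Lemma 2.** *Fix $b>0$, $\chi(t)=e^{bt}-1$ and $1\le k<n$. Suppose that $x_1\ge\dots\ge x_n\ge b$ and $v_1\ge\dots\ge v_n\ge0$, with $v_1>0$. Then*

$$W_k\big((x_ie^{v_i})_i;\chi\big)<W_k(x;\chi).$$

*Proof.* Write $W=W_k(x;\chi)$. For distinct $i,j,l$, put $Q_{ijl}=P^{k-2}_{ijl}-P^{k-1}_{ijl}$. Conditioning on one clock at a time shows that

$$x_i\frac{\partial P^{k-1}_{jl}}{\partial x_i}=tf_iQ_{ijl},\qquad \frac{\partial P^{k-1}_{ij}}{\partial t}=\sum_{l\ne i,j}f_lQ_{ijl}.$$

Also $x_i\,\partial f_i/\partial x_i=(1-x_it)f_i$. We differentiate (1) with $\chi$ held fixed, which is permitted by the exponential decay of the integrands. This gives

$$x_i\frac{\partial W}{\partial x_i}
=2\sum_{j\ne i}\int_0^\infty\chi\,(1-x_it)f_if_jP^{k-1}_{ij}\,dt
+\sum_{j\ne i}\int_0^\infty t\chi f_if_j\,\frac{\partial P^{k-1}_{ij}}{\partial t}\,dt .$$

The first sum comes from the pairs containing $i$, and the second from the other pairs.

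Integrate the second sum by parts. The boundary terms vanish, and

$$(t\chi f_if_j)'=\big[\chi+t\chi'-(x_i+x_j)t\chi\big]f_if_j.$$

Hence

$$x_i\frac{\partial W}{\partial x_i}
=-\sum_{j\ne i}\int_0^\infty\big[(t\chi'-\chi)+(x_i-x_j)t\chi\big]f_if_jP^{k-1}_{ij}\,dt .$$

Now follow the path $x_i(s)=x_ie^{sv_i}$, $0\le s\le1$. The weights remain ordered and at least $b$. Grouping $(i,j)$ with $(j,i)$, and evaluating everything at $x(s)$, we obtain

$$\frac{dW}{ds}=-\sum_{i<j}\int_0^\infty\Big[(v_i+v_j)(t\chi'-\chi)+(v_i-v_j)(x_i-x_j)\,t\chi\Big]f_if_jP^{k-1}_{ij}\,dt .$$

Since $\chi$ is strictly convex and $\chi(0)=0$, we have $t\chi'-\chi>0$ for $t>0$. Every integrand is therefore non-negative. The integrand for the pair $(1,2)$ is positive, because $v_1>0$ and $0\le k-1\le n-2$. ∎

### c. Proof of Theorem 1

**Upper bound.** Fix a finite $n$ with $D<n\le N$. Take $x=(p_1,\dots,p_n)$ and $b=p_n$, with $x^-$ and $\chi$ as in Lemma 1.

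For $L>p_1^2/p_2$, consider the shifted vector

$$x^L=(L,p_1,\dots,p_{n-1}).$$

It equals $(x_ie^{v_i})_i$, where $v_1=\ln(L/p_1)$ and $v_i=\ln(p_{i-1}/p_i)$ for $i\ge2$. Log-convexity gives $v_1>v_2\ge\dots\ge v_n\ge0$. By Lemma 2,

$$W_D(x^L;\chi)<W_D(x;\chi).$$

The left side decreases with $L$, by Lemma 2 with only $v_1$ non-zero.

Realize the first clock of $x^L$ as a fixed unit exponential divided by $L$. As $L\to\infty$, this clock tends to 0 and is eventually the smallest. Thus $(R_D,T_D)$ for $x^L$ converges almost surely to $(R_{D-1},T_{D-1})$ for $x^-$. Fatou's lemma yields

$$W_{D-1}(x^-;\chi)\le\lim_{L\to\infty}W_D(x^L;\chi)<W_D(x;\chi).$$

Substituting in (2), we get

$$M_D(p_1,\dots,p_n)-M_D(p_1,\dots,p_{n-1})<2p_n. \tag{3}$$

Since $M_D(p_1,\dots,p_D)=0$, summing (3) over $n=D+1,\dots,N$ proves the bound for finite $N$.

Let $N=\infty$. By Borel–Cantelli, only finitely many clocks lie below any given time, so the set of the $D$ smallest clocks stabilizes as $n\to\infty$. Bounded convergence gives $M_D(p_1,\dots,p_n)\to MR_{LRU}(D)$. We may therefore sum (3) over all $n>D$. The inequality remains strict because it is strict for $n=D+1$.

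**Sharpness.** Fix $N$ and $D$, and let $a\to\infty$. Then $\sum_{j\ge i}p_j\sim p_i$ for each fixed $i$. In particular, $MR_{static}(D)\sim p_{D+1}$. Consider two disjoint events.

- The first $D$ clocks are $1,\dots,D$, in that order. The probability tends to 1, and $R_D\ge p_{D+1}$.
- The first $D$ clocks are $1,\dots,D-1,D+1$, in that order. The probability is asymptotic to $p_{D+1}/p_D$, and $R_D\ge p_D$.

Hence $MR_{LRU}(D)\ge(2-o(1))\,p_{D+1}$. ∎

### d. Consequences and remarks

**(i) General access costs.** Let $C$ be the stationary position of the requested address in the LRU stack. Then $\mathbb P(C>D)=MR_{LRU}(D)$. For a log-convex popularity, summation by parts gives

$$\mathbb E\,\psi(C)\le2\sum_i p_i\psi(i)$$

for every non-negative non-decreasing cost $\psi$.

**(ii) Log-convexity cannot be relaxed by a constant factor.** Take $N=3$, $D=2$ and weights $(1,q,\eta q^2)$, with $0<\eta<1$ fixed. Then $p_2^2=\eta^{-1}p_1p_3$. Summing over the six orders gives, as $q\to0$,

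$$\rho(2)=\frac{2q}{1+q+\eta q^2}\Big(\frac1{1+q}+\frac1{1+\eta q^2}+\frac1{q+\eta q^2}\Big)=2+2(1-\eta)q+O(q^2).$$

This exceeds 2 for small $q$, however close $\eta$ is to 1.

## 4. Analysis of the Maximum of the Approximated Ratio

### a. Closed form

Put $\nu=1/a$ and $E_\nu(y)=\int_1^\infty e^{-yu}u^{-\nu}du$. We use the standard relations

$$E_\nu'=-E_{\nu-1},\qquad (\nu-1)E_\nu+yE_{\nu-1}=e^{-y}. \tag{4}$$

We also use $E_\nu(0^+)=1/(\nu-1)$ for $\nu>1$, and $E_\nu(0^+)=\infty$ for $\nu\le1$.

Berthet (2017, Section 6) parametrizes the cache ratio and the approximated LRU/Static ratio by $y>0$:

$$\delta(y)=1-\nu E_{\nu+1}(y)=1-e^{-y}+yE_\nu(y),\qquad
F_a(y)=\frac{\nu E_\nu(y)}{\int_{\delta(y)}^1u^{-a}du}. \tag{5}$$

Here $\delta'=\nu E_\nu>0$, and $\delta$ increases from 0 to 1. Let $\widetilde F_a$ denote $F_a$ as a function of $\delta$, extended continuously to $[0,1]$ by the limits in Properties P1 and P2 below. Let $\mu(a)$ be its maximum.

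**Theorem 2.** *The equation*

$$\boxed{J(a)=2-\frac1a}$$

*has exactly one solution $a^*$ in $(1,\infty)$, and $a^*>2$.*

1. *If $0<a<a^*$, then $\widetilde F_a$ increases strictly up to a point $\delta^*(a)\in(0,1)$ and decreases strictly afterwards.*
2. *If $a\ge a^*$, then $\widetilde F_a$ decreases strictly on $[0,1]$. Its maximizer is $\delta^*(a)=0$, and $\mu(a)=J(a)$.*
3. *The functions $\delta^*$ and $\mu$ are continuous on $(0,\infty)$. The function $\mu$ is strictly increasing, with $\mu(0^+)=1$ and $\mu(\infty)=e^\gamma$.*

Numerically, $a^*\approx2.822$; the proofs do not use this value. Berthet reported that the worst cache ratio tends to 0 as $a\to\infty$. Theorem 2 shows that it reaches 0 at a finite exponent.

### b. Properties of $F_a$

As in Section 3, we hold the cache size fixed and let the alphabet grow. This corresponds to writing $F_a=A/B$, with

$$A(y)=\delta^{a-1}\nu E_\nu(y),\qquad B(y)=\int_1^{1/\delta}u^{-a}du .$$

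Both vanish as $y\to\infty$. Define

$$m(y)=\frac{E_{\nu-1}(y)}{E_\nu(y)}-1,\qquad c(y)=(1-e^{-y})\,m(y).$$

The number $m(y)$ is the mean of the density proportional to $(1+u)^{-\nu}e^{-yu}$ on $u>0$. Hence $m$ decreases with $y$, and $0<m<1/y$. In particular, $c>0$ and $c(\infty)=0$.

**Property P1.** *We have $B'<0$ and $A'=(1+c)B'$. Consequently $F_a>1$ and $F_a(\infty)=1$.*

Indeed, $B'=-\delta^{a-2}\delta'$. By (4) and (5),

$$\frac{A'}{B'}=(\nu-1)E_\nu+\delta\,\frac{E_{\nu-1}}{E_\nu}
=e^{-y}+(1-e^{-y})\frac{E_{\nu-1}}{E_\nu}=1+c. \tag{6}$$

Thus $F_a(y)$ is a weighted average of $1+c$ over $(y,\infty)$.

**Property P2.** *For $a\le1$, $F_a(0^+)=1$. For $a>1$, $F_a(0^+)=J(a)$ and $1+c(0^+)=2-1/a$. Moreover, $F_a(y)$ extends jointly continuously to $a>1$, $y\ge0$.*

By (4), $ym=e^{-y}/E_\nu-\nu+1-y$. This gives $c(0^+)=\max(1-\nu,0)$. For $a\le1$ we have $B(0^+)=\infty$, so L'Hôpital's rule gives $F_a(0^+)=1$. For $a>1$, the remaining claims follow from

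$$A=\Big(\frac{1-e^{-y}}{y^\nu}+\Gamma(1-\nu,y)\Big)^{a-1}\nu\,\Gamma(1-\nu,y),\qquad B=\frac{1-\delta^{a-1}}{a-1},$$

where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

The endpoint values of $F_a$ and the inequality $F_a>1$ already appear in (Berthet, 2017). The next three properties determine the maximum.

**Property P3.** *There is $y_0\in[0,\infty)$ such that $c$ increases strictly on $(0,y_0)$ and decreases strictly on $(y_0,\infty)$.* See Appendix 1.

**Property P4.** *There is $a^*>2$ such that $J(a)-(2-1/a)$ is positive on $(1,a^*)$, zero at $a^*$ and negative on $(a^*,\infty)$. Also, $J$ increases strictly to $e^\gamma$.* See Appendix 2.

**Property P5.** *If $y>0$ and $F_a'(y)=0$, then $\partial F_a(y)/\partial a>0$.* See Appendix 3.

### c. Location of the maximum: proof of Theorem 2

We use the usual auxiliary function for the monotone form of L'Hôpital's rule, namely $\Omega=A-(1+c)B$. By P1,

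$$F_a'=-\frac{B'}{B^2}\,\Omega,\qquad \Omega'=-c'B,\qquad \Omega(\infty)=0. \tag{7}$$

Thus $F_a'$ has the sign of $\Omega$. By P3, $\Omega$ decreases strictly on $(0,y_0)$ and then increases strictly to 0. If $\Omega(0^+)>0$, possibly infinite, then $\Omega$ changes sign exactly once, from positive to negative. Otherwise $\Omega<0$ everywhere.

For $a\le1$ the second alternative is impossible, since $F_a(0^+)=1<F_a(y)$. For $a>1$, P2 gives

$$\Omega(0^+)=\frac{J(a)-(2-1/a)}{a-1}.$$

Together with P4, this proves statements 1 and 2.

Let $y^*(a)\ge0$ be the maximizer in the variable $y$. Fix $a_0<a^*$ and choose $0<y_1<y^*(a_0)<y_2$. For $a$ near $a_0$, the value $F_a(y^*(a_0))$ still exceeds $F_a(y_1)$ and $F_a(y_2)$. Statement 1 then forces $y_1<y^*(a)<y_2$. For $a_0\ge a^*$, the same argument applies with $y_2$ alone, using the joint continuity in P2. Hence $y^*$, $\delta^*$ and $\mu$ are continuous.

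If $a<a^*$, P5 gives $\mu(a')\ge F_{a'}(y^*(a))>\mu(a)$ for all $a'$ slightly larger than $a$. On any compact subinterval of $(0,a^*]$, the continuous function $\mu$ can therefore attain its maximum only at the right endpoint. So $\mu$ increases strictly on $(0,a^*]$. On $[a^*,\infty)$ it equals $J$, and P4 applies.

Finally, for $\nu>2$ we have $c<m(0^+)=1/(\nu-2)$. By P1, $\mu(a)\to1$ as $a\to0$. ∎

### d. Comparison with exact caches

**Theorem 3.** *For each fixed $a>0$,*

$$\lim_{D\to\infty}\ \sup_{D<N<\infty}\big|\rho_{a,N}(D)-\widetilde F_a(D/N)\big|=0 .$$

*Consequently, $\sup_{D<N<\infty}\rho_{a,N}(D)\to\mu(a)$ as $D\to\infty$.*

Limits of this kind in individual regimes go back to Fagin (1977) and Jelenković (1999). We need uniformity in $N$ in order to take a maximum. Appendix 4 obtains it from the usual concentration argument, as in (Fricker et al., 2012).

The order of the limits matters. If $D\to\infty$ first, the worst case over all exponents is $e^\gamma$. At any fixed $D$, it is 2.

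Even for the standard Zipf law, Berthet's value 1.43227 is not an upper bound at finite sizes. For $N=4$, summing over the 24 orders of the weights $(12,6,4,3)$ gives

$$\rho_{1,4}(3)=\frac{576}{25}\left[\frac{\frac1{18}+\frac1{16}+\frac1{10}}{22}+\frac{\frac1{18}+\frac1{15}+\frac19}{21}+\frac{\frac1{16}+\frac1{15}+\frac17}{19}+\frac{\frac1{10}+\frac19+\frac17}{13}\right]\approx1.4416 .$$

## 5. Conclusion

Under IRM with a log-convex popularity, stationary LRU misses less than twice as often as the Static cache of the same size. It is therefore within a factor 2 of every policy that does not know the future. Power laws show that this constant is sharp at every cache size.

For a fixed exponent and growing caches, the worst case is $\mu(a)<e^\gamma$. In the limiting formula it is attained at a unique cache ratio, which is positive exactly when $a<a^*$.

Two questions are left open. The first is the exact value of $\sup_{N,D}\rho_{a,N}(D)$ for a given exponent. The second is whether $\delta^*(a)$ decreases throughout $(0,a^*)$, as Berthet's computations suggest.

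## *Appendix 1: Property P3*

Let $h=e^{-y}/E_\nu$. By (4), $h=\nu-1+y(1+m)$ and $h'=hm$. Combining these gives

$$ym'=m(\nu-2+y+ym)-1.$$

Put $\beta(y)=y/(1-e^{-y})$. Substituting $c=(1-e^{-y})m$, we obtain

$$y\,c'(y)=\Phi_{c(y)}(y),\qquad\text{where}\quad \Phi_\ell(y)=\ell\big[(1+\ell)\beta(y)+\nu-2\big]-1+e^{-y}.$$

The function $\beta(y)=\frac y2+\frac y2\coth\frac y2$ is convex, because

$$(z\coth z)''=\frac{2(z\coth z-1)}{\sinh^2z}>0.$$

Hence $\Phi_\ell$ is strictly convex in $y$ for each fixed $\ell>0$.

Suppose that $y_1<y_2<y_3$ and $c(y_2)<\ell<\min(c(y_1),c(y_3))$. Then $\ell>0$. Let $s_i$ be the first point after $y_i$ at which $c=\ell$. The point $s_3$ exists because $c(\infty)=0$.

We have $s_1<s_2<s_3$, with $c'(s_1)\le0$, $c'(s_2)\ge0$ and $c'(s_3)\le0$. Thus

$$\Phi_\ell(s_1)\le0,\qquad\Phi_\ell(s_2)\ge0,\qquad\Phi_\ell(s_3)\le0,$$

which contradicts strict convexity.

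So no such triple exists. Since $c$ is positive and tends to 0, it is non-decreasing up to some $y_0\in[0,\infty)$ and non-increasing afterwards. Both monotonicities are strict because $c$ is analytic and non-constant. ∎

## *Appendix 2: Property P4*

For $0<\nu<1$, the expansion $\ln\Gamma(1-\nu)=\gamma\nu+\sum_{k\ge2}\zeta(k)\nu^k/k$ gives

$$\ln J(1/\nu)=\gamma+\sum_{k\ge1}\Big(\frac{\zeta(k+1)}{k+1}-\frac1k\Big)\nu^k .$$

Every coefficient in the sum is negative, since $\zeta(k+1)<1+1/k$. This recovers Jelenković's result that $J$ increases strictly to $e^\gamma$.

Now write $G(\nu)=\ln J(1/\nu)-\ln(2-\nu)=\sum_{k\ge0}g_k\nu^k$. Then

$$g_0=\gamma-\ln2,\qquad g_k=\frac{\zeta(k+1)}{k+1}-\frac{1-2^{-k}}k\quad(k\ge1).$$

For $k\ge3$ we have $\zeta(k+1)-1\le2^{-k-1}+2^{-k}/k\le2^{-k}$. Therefore

$$k(k+1)g_k\le(2k+1)2^{-k}-1<0.$$

Also, $J(1/\nu)=\Gamma(2-\nu)^{1/\nu}(1-\nu)^{1-1/\nu}\to1$ as $\nu\to1$. So $G(1^-)=0$, and monotone convergence gives $\sum_k g_k=0$.

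Let $\sigma_k=g_0+\dots+g_k$. Then $\sigma_0<0$ and

$$\sigma_1=\gamma-\ln2+\frac{\pi^2}{12}-\frac12>0,\qquad \sigma_k=-\sum_{l>k}g_l>0\quad(k\ge2).$$

Hence $G(\nu)/(1-\nu)=\sum_k\sigma_k\nu^k$ increases strictly on $[0,1)$. It is negative at 0. It is positive at $1/2$, since $G(1/2)=\ln(\pi/3)$. So $G$ changes sign exactly once, at some $\nu^*\in(0,1/2)$. Take $a^*=1/\nu^*$. ∎

## *Appendix 3: Property P5*

Let $K=F_a(y)>1$ and $\theta=y\delta^{-a}>y$. At a critical point, (7) gives $K=1+c(y)$. Differentiating (5) gives a second expression, $K=\delta^aE_{\nu-1}/E_\nu$. With (6), these imply

$$Ky=ye^{-y}+K\theta(1-e^{-y}). \tag{8}$$

Let $U$ be uniform on $(0,1)$, and put $\Lambda=yU^{-a}$. Its density is $w(\lambda)=\nu y^\nu\lambda^{-\nu-1}$ on $(y,\infty)$. A change of variable in (5) gives

$$\delta=\mathbb E(1-e^{-\Lambda}),\qquad F_a(y)=\frac{\mathbb E[\Lambda e^{-\Lambda}]}{V},$$

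where

$$V=\int_\delta^1yu^{-a}du=\mathbb E\min(\Lambda,\theta)-\theta\delta .$$

Therefore

$$V\,\big(K-F_a(y)\big)=\int_y^\infty g(\lambda)\,w(\lambda)\,d\lambda, \tag{9}$$

with

$$g(\lambda)=K\min(\lambda,\theta)-K\theta(1-e^{-\lambda})-\lambda e^{-\lambda}.$$

We first find the sign of $g$. On $(0,\theta)$ we have $g''=(K\theta+2-\lambda)e^{-\lambda}>0$. Also $g(0)=0$, and $g(y)=0$ by (8). So $g>0$ on $(y,\theta]$. For $\lambda\ge\theta$ we have $g=(K\theta-\lambda)e^{-\lambda}$. Thus $g$ is positive on $(y,K\theta)$ and negative on $(K\theta,\infty)$.

Identity (9) remains valid when $\nu$ varies with $y$ and $K$ held fixed, and with $\theta=y\delta^{-a}$. We differentiate it at the given $\nu$. The variation of $\theta$ contributes nothing, because the derivative of the right side in $\theta$ is $K(\mathbb P(\Lambda>\theta)-\delta)=0$.

Next, $\partial_\nu\ln w=1/\nu+\ln y-\ln\lambda$. Since $\int gw=0$ at the given $\nu$, the additive constant here may be replaced by any other. Hence

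$$-V\,\frac{\partial F_a(y)}{\partial\nu}=\int_y^\infty g(\lambda)\ln\frac{K\theta}{\lambda}\;w(\lambda)\,d\lambda>0 .$$

As $\nu=1/a$, this proves P5. ∎

## *Appendix 4: Proof of Theorem 3*

The function $\widetilde F_a$ is continuous on $[0,1]$. By compactness, it suffices to prove that $\rho_{a,N}(D)\to\widetilde F_a(\delta_0)$ along sequences with $D\to\infty$ and $D/N\to\delta_0\in[0,1]$.

Use the weights $x_i=(i/D)^{-a}$, and put

$$S=\sum_{i>D}x_i,\qquad Z(t)=\#\{i:X_i\le t\},\qquad R(t)=\sum_i x_i\mathbf 1\{X_i>t\}.$$

**Case 1: $0<\delta_0<1$, or $\delta_0=0$ and $a>1$.** Let $L=1/\delta_0\in(1,\infty]$. Comparing sums with integrals gives, for each $t>0$,

$$\frac SD\to\int_1^Lu^{-a}du,\qquad
\frac{\mathbb EZ(t)}D\to z(t):=\int_0^L(1-e^{-tu^{-a}})\,du,\qquad
\frac{\mathbb ER(t)}D\to z'(t).$$

The function $z$ increases strictly from 0 to $L$, so $z(t_0)=1$ for a unique $t_0$.

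Fix $0<t_-<t_0<t_+$. Each $Z(t)$ is a sum of independent Bernoulli variables. Chernoff's bounds therefore give $t_-<T_D\le t_+$, except with probability exponentially small in $D$. On this event,

$$R(t_+)\le R_D\le R(t_-).$$

The total weight is at most $D^{a+1}+S$, which is polynomial in $D$, so the exceptional event is negligible. Letting $t_\pm\to t_0$ gives $M_D/D\to z'(t_0)$.

If $\delta_0>0$, put $y=t_0\delta_0^a$. The equation $z(t_0)=1$ becomes $\delta(y)=\delta_0$, and $z'(t_0)=A(y)$. Since $S/D\to B(y)$, the ratio tends to $F_a(y)$.

If $\delta_0=0$, then $z(t)=\Gamma(1-\nu)t^\nu$, so $z'(t_0)=\nu\,\Gamma(1-\nu)^a$. Since $S/D\to1/(a-1)$, the ratio tends to $J(a)$.

**Case 2: $\delta_0=0$ and $a\le1$.** Here $S/D\to\infty$, so $t=D/(4S)\to0$. Consequently,

$$\sum_{i\le D}\min(1,x_it)\le D\int_0^1\min(1,tu^{-a})\,du=o(D).$$

Thus $\mathbb EZ(t)\le D/4+o(D)$, and $\mathbb P(T_D\le t)$ is exponentially small in $D$. Using $ue^{-u}\le\min(1,u)$, we get

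$$S\le M_D\le S+\frac1t\sum_{i\le D}\min(1,x_it)+D^{a+1}\,\mathbb P(T_D\le t)=S+o(S).$$

The ratio tends to $1=\widetilde F_a(0)$.

**Case 3: $\delta_0=1$.** Under IRM, LRU MR is a convex function of the cache size (van den Berg & Towsley, 1993). Since $M_N=0$, it follows that

$$\frac{M_D}{N-D}\le\frac{M_{D'}}{N-D'}\qquad\text{for }D'\le D.$$

Fix $0<\eta<1$ and take $D'=\lfloor\eta N\rfloor$. The weights of rank above $D'$ differ by a factor of at most $(N/D')^a$. By Case 1,

$$1\le\rho_{a,N}(D)\le(N/D')^a\,\rho_{a,N}(D')\longrightarrow\eta^{-a}\widetilde F_a(\eta).$$

Letting $\eta\to1$ shows that the ratio tends to $1=\widetilde F_a(1)$.

This proves uniform convergence. The last assertion of the theorem follows because the points $D/N$, $N>D$, become dense in $[0,1]$ as $D\to\infty$. ∎
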